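\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,linkcolor=blue}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Bounded Hessians and First-order Approximation for Control Problems with Harrison--Reiman Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
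We study value functions of uniformly elliptic diffusions with Lipschitz data, reflected in a simple convex polyhedron along constant oblique directions. Under the usual spectral radius condition at the corners, we prove that the Hessian is bounded up to all edges and corners, before the terminal time and for all such data, if and only if every corner reflection matrix has nonpositive off-diagonal entries. This covers every Harrison--Reiman network in every dimension, although the Hessian can be discontinuous there. The bound holds for the value of a Lipschitz feedback policy acting on drift and volatility, and for the optimal value when the volatility is uncontrolled. It yields the deterministic policy gradient formula with no regularity hypothesis on the value function. For smoother data we derive two approximation results. Holding actions on a time grid causes an error of first order in the mesh. The optimal value of a rate-controlled Jackson network in heavy traffic differs from its diffusion limit by the order of one scaled customer, and this order is sharp. Both bounds lose a logarithm when there is a terminal reward.
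\end{abstract}

\section{Introduction}\label{sec:intro}

Reflected diffusions are the standard continuous-time models of storage systems and of queueing networks in heavy traffic (\cite{hr81}, \cite{rei84}). Controls for them are increasingly computed or learned with neural networks. \cite{ahs25} treat drift control on the orthant. \cite{bhl26} carry the deterministic policy gradient of \cite{cgz25} and the martingale method of \cite{jz23} over to normal reflection on a hypercube. Such methods rest on It\^o's formula for the value function, and therefore on the behavior of its second derivatives near corners. \cite{bhl26} isolate what they need in their Assumption 3.4: interior smoothness, a gradient that is continuous up to the boundary, and a spatially uniform bound on the derivatives that is integrable in time. They note the lack of a regularity theorem that would justify it.

That assumption asks for a bounded Hessian and does not ask for a continuous one. The distinction is essential once the components of the system feed each other, so that the reflection becomes oblique. For three queues in a cycle, the Hessian already has no limit at the origin (Remark \ref{rem:notC2}), so no Schauder theory can cover queueing networks. The present paper shows that the weaker regularity proposed by \cite{bhl26} does hold for all Harrison--Reiman networks, and determines where it stops holding.

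On smooth boundaries, second-order estimates for oblique problems are classical (\cite{lsu68}), and they extend to convex nonlinear equations (\cite{ms06}, \cite{lz18}). In a planar wedge one can use the explicit solutions of \cite{vw85}. For oblique reflection in polyhedra of higher dimension, the general theory is of first order. The Skorokhod map is Lipschitz (\cite{hr81}, \cite{di91}) and the process has pathwise first derivatives (\cite{lr19}); \cite{lu26} recently applied these facts to the resolvent of Harrison--Reiman Brownian motion. The closest second-order results known to us are the following two. \cite{el26} prove $C^{2,\alpha}$ regularity for the Neumann problem in non-obtuse polyhedra, where the reflection is conormal and the operator is symmetric. \cite{cq26} obtain regularity at corners of the free boundary for concave singular control problems. We know of no Hessian bound for general Harrison--Reiman reflection.

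Derivative bounds also determine the accuracy of a diffusion model. For actions sampled on a grid of mesh $h$, \cite{joz25} obtain a weak error of order $h$ without reflection, whereas \cite{bhl26} obtain $h^{1/2}$ with reflection. For a network whose queue lengths are scaled by $\delta$, strong approximation gives an error of order $\delta^{1/2}$ up to logarithms (see \cite{cy01}), and convergence of optimal values under rate control is known qualitatively (see \cite{bgl11} for ergodic costs). Comparison of generators (\cite{gur14}, \cite{bd17}, \cite{bgh20}) can give order $\delta$, but it needs estimates on second and third derivatives.

Throughout, the noise is uniformly elliptic, the data are Lipschitz, and the corner matrices satisfy the spectral condition of Assumption \ref{ass:geom}. Our contributions are the following.
\begin{itemize}
\item[(i)] If the corner matrices have nonpositive off-diagonal entries, the value function solves the Bellman equation with its boundary conditions, and $|\nabla^2V(t,x)|\le C(T-t)^{-1/2}$ uniformly in $x$ (Theorem \ref{thm:main}). Here $V$ is the value of a Lipschitz feedback policy, or the optimal value of a problem with uncontrolled volatility. If one off-diagonal entry is positive, the Hessian is unbounded for some data (Theorem \ref{thm:converse}). The sign condition is assumed in the remaining results.
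\item[(ii)] For data that are differentiable in the action and in the policy parameter, the deterministic policy gradient formula holds (Proposition \ref{prop:dpg}). For twice differentiable coefficients and policies, sampling with mesh $h$ and exploration noise of size $\varsigma$ changes the objective by $O(h+\varsigma^2)$, plus the bias caused by projecting onto the action set (Theorem \ref{thm:sampling}).
\item[(iii)] For a critically loaded open Jackson network with controlled service rates and a Hamiltonian with Lipschitz gradient, the diffusion value is accurate to $O(\delta)$, and the diffusion feedback is $O(\delta)$-optimal in the network (Theorem \ref{thm:network}). The order of the value error cannot be improved. In (ii) and (iii), a nonconstant terminal reward costs a logarithmic factor in our bounds.
\end{itemize}
We do not treat the optimal value with controlled volatility, and our constants depend on the dimension.

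The main idea is a coupling of three paths. Under the sign condition, the regulator is a convex function of the free path. The expectation of its exponential is then a convex solution of a parabolic equation, and so has a bounded Hessian. We steer the path from $x+v$ onto the path from $x$, and apply the opposite drift to the path from $x-v$. The latter misses its target by a linear image of the second difference of the regulator. This second difference is nonnegative, and the convex solution shows that its mean is $O(|v|^2)$. The bound thus passes from one convex function to arbitrary data. Several ingredients are known: convexity of the regulator, the $\ell^1$ contraction of \cite{kw96}, coupling by change of measure (\cite{atw06}), and the fact that convexity and ellipticity together bound a Hessian, which is also used by \cite{cq26}. Variable coefficients are handled by a dyadic comparison in the spirit of \cite{caf89} and \cite{wan06}.

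Section \ref{sec:model} sets up the problem. Section \ref{sec:bellman} proves the Hessian bound and its converse. Section \ref{sec:dpg} derives the policy gradient, and Section \ref{sec:accuracy} proves the two approximation theorems.

\section{Problem Formulation}\label{sec:model}

In this section, we describe the reflected dynamics and the value functions, and collect the basic estimates. We write $[f]$ for the Lipschitz constant of $f$, and $\nabla$ for the gradient in the state variable.

Let $Q=\{x\in\R^n:\ell_i(x)\ge0,\ i=1,\dots,J\}$, where $\ell_i(x)=\nn_i\cdot x-c_i$ and $|\nn_i|=1$. The polyhedron may be unbounded. Its interior $Q^\circ$ and its faces $\Gamma_i=Q\cap\{\ell_i=0\}$ are assumed nonempty. Each face carries a direction $d_i$ with $\nn_i\cdot d_i=1$. For $x\in\partial Q$, put $I(x)=\{i:x\in\Gamma_i\}$ and define the corner matrix $R(x)=(\nn_i\cdot d_j)_{i,j\in I(x)}$.

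\begin{assumption}[Well-posed Reflection]\label{ass:geom}
For each $x\in\partial Q$, the entrywise absolute value of $I-R(x)$ has spectral radius less than one.
\end{assumption}

In particular $R(x)$ is invertible, so the normals at $x$ are linearly independent and $Q$ is simple. The sign condition of the introduction is
\begin{equation}\label{eq:HR}
\nn_i\cdot d_j\le0\quad\text{whenever $i\ne j$ and $\Gamma_i\cap\Gamma_j\neq\emptyset$}.\tag{HR}
\end{equation}
Both conditions hold for normal reflection on a hypercube. They also hold on $\R^n_+$ with reflection matrix $I-P^\top$, for every routing matrix $P\ge0$ with zero diagonal and spectral radius less than one.

Let $A\subset\R^d$ be compact and convex, and let $W$ be a Brownian motion. Given a progressively measurable $A$-valued control $a$, the state solves
\begin{equation}\label{eq:rsde}
X_s=x+\int_t^sb(u,X_u,a_u)\dd u+\int_t^s\sigma(u,X_u,a_u)\dd W_u+\sum_{i=1}^Jd_iK^i_s\in Q,\qquad s\in[t,T].
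\end{equation}
Each $K^i$ is continuous, nondecreasing, starts at zero and grows only when $X\in\Gamma_i$. We put $|K|=\sum_iK^i$ and
\[
J(t,x;a)=\E\Big[\int_t^Tr(s,X_s,a_s)\dd s+g(X_T)\Big].
\]
A discount factor can be absorbed into $r$ and $g$.

\begin{assumption}[Coefficients and Policies]\label{ass:coef}
The functions $b,\sigma,r$ are continuous on $[0,T]\times\R^n\times A$ and Lipschitz in $(x,a)$ uniformly in $t$, and $g$ is Lipschitz. The functions $b,\sigma$ are bounded, $\sigma$ is uniformly $\frac12$-H\"older in $t$, and $\Sigma:=\sigma\sigma^\top\ge\kappa I$ for some $\kappa>0$. The policies $\mu_\phi:[0,T]\times\R^n\to A$ are Lipschitz, locally uniformly in the finite-dimensional parameter $\phi$.
\end{assumption}

We consider two kinds of value function $V$.
\begin{itemize}
\item[(P)] $V=V^\phi$ is the value of the feedback $a_s=\mu_\phi(s,X_s)$.
\item[(O)] $\sigma$ does not depend on $a$, and $V=\sup_aJ(\cdot\,;a)$.
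\end{itemize}
In case (O), set $H(t,x,p)=\max_{a\in A}\{b(t,x,a)\cdot p+r(t,x,a)\}$. Case (P) is the instance of (O) with a single action and the closed-loop coefficients. This defines $H(t,x,p)$ and $\Sigma(t,x)$ in both cases.

Near each point, $Q$ looks like an orthant. Let $O=\R^k_+\times\R^{n-k}$ with $0\le k\le n$. Let the directions be the columns of $R=\binom{I-N}{0}$, where the $k\times k$ matrix $N$ has zero diagonal and $(|N_{ij}|)$ has spectral radius less than one. For a c\`adl\`ag path $y$ with $y_0\in O$, the regulator $\mathsf K(y)$ is the unique fixed point of
\begin{equation}\label{eq:fixed}
K^i_t=\sup_{s\le t}\big((NK_s)^i-y^i_s\big)^+,\qquad i\le k,
\end{equation}
and the reflected path is $\mathsf X(y)=y+R\mathsf K(y)$. The right side of \eqref{eq:fixed} is a contraction in a weighted uniform norm, so $\mathsf K$ and $\mathsf X$ are Lipschitz for the uniform norm (\cite{hr81}, \cite{di91}). Constant paths have zero regulator.

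If a family of faces has no common point, the maximum of the corresponding $\ell_i$ has a positive minimum on $Q$, since this is a linear program. Hence there is $\rho_0>0$ such that, for every $x_0\in Q$, the faces with $\ell_i(x_0)\le\rho_0$ have a common point. Take these $\ell_i$ as the first $k$ coordinates, and complete them by linear forms that annihilate the corresponding $d_i$. In these coordinates, which we call the chart at $x_0$, the domain and its directions agree with a model $(O,R)$ on $B(x_0,\rho_0)$. Only finitely many linear parts and matrices $R$ occur. After decreasing $\rho_0$, we may measure the ball in either system of coordinates.

\begin{lemma}\label{lem:basic}
Under Assumptions \ref{ass:geom} and \ref{ass:coef}, equation \eqref{eq:rsde} has a unique strong solution. For every $p\ge1$ and uniformly in the control,
\begin{equation}\label{eq:moment}
\E\Big[\Big(\sup_{s\le u\le s+h}|X_u-X_s|+|K|_{s+h}-|K|_s\Big)^p\,\Big|\,\mathcal F_s\Big]\le C_ph^{p/2}.
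\end{equation}
Suppose $X'$ starts at $x'$ and uses the same control, with coefficients that satisfy the same assumptions and differ from $b,\sigma$ by at most $\varepsilon$. Then $\E\sup_s|X_s-X'_s|\le C(|x-x'|+\varepsilon)$.
\end{lemma}

\begin{proof}
Let $Y=\int b\,\dd s+\int\sigma\,\dd W$ and $\tau_0=t$. From time $\tau_j$, solve the equation by Picard iteration in the chart at $X_{\tau_j}$, until the time $\tau_{j+1}$ at which $Y$ has moved by $\varepsilon_0$. On this interval the oscillations of $X$ and $K$ are at most a constant times that of $Y$. For a small fixed $\varepsilon_0$, the state therefore stays in $B(X_{\tau_j},\rho_0/2)$. As the coefficients are bounded, $\E[e^{-\lambda(\tau_{j+1}-\tau_j)}|\mathcal F_{\tau_j}]\to0$ uniformly as $\lambda\to\infty$. Thus $\PP(\tau_j<T)\le C_MM^{-j}$ for every $M$. This gives existence and uniqueness. Restarting the construction at $s$ and using the Burkholder--Davis--Gundy inequality gives \eqref{eq:moment}.

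For the last claim, \eqref{eq:moment} allows us to assume $\eta:=|x-x'|+\varepsilon<\rho_0/4$. Let $D=X-X'$, stopped when $|D|=\rho_0/4$. Before that time both processes lie in the same chart. Gronwall's inequality and induction give $\E\sup_{[\tau_j,\tau_{j+1}]\cap[t,T]}|D|^2\le C^{j+1}\eta^2$. Hence
\[
\E\sup|D|\le\sum_jC^{(j+1)/2}\eta\,\PP(\tau_j<T)^{1/2}\le C\eta .
\]
The stopping thus occurs with probability at most $C\eta$. After it occurs, the conditional mean of $\sup|X-X'|$ is bounded by \eqref{eq:moment}.
\end{proof}

It follows that
\begin{equation}\label{eq:lip}
[V(t,\cdot)]\le C([g]+T-t).
\end{equation}
Since this estimate holds for each control, the standard argument gives the continuity of $V$ and the dynamic programming principle (DPP). We also need It\^o's formula for functions whose Hessian is only bounded.

\begin{lemma}\label{lem:ito}
Let $w\in C^{1,2}([t_1,t_2]\times Q^\circ)$. Suppose that $w,\nabla w$ extend continuously to $[t_1,t_2]\times Q$, and that $\partial_tw,\nabla^2w$ are bounded on bounded sets. Then It\^o's formula holds for $w(s,X_s)$.
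\end{lemma}

\begin{proof}
The quadratic variation of $\ell_i(X)$ grows at rate at least $\kappa$. By the occupation density formula, $X$ spends zero time on $\partial Q$. Fix $x_*\in Q^\circ$, apply It\^o's formula to $w(s,X_s+\varepsilon(x_*-X_s))$, and let $\varepsilon\downarrow0$ by localization and dominated convergence.
\end{proof}

\section{Oblique Bellman Equation on Polyhedra}\label{sec:bellman}

In this section, we prove the Hessian bound, first for constant coefficients on the model domain and then in general. We then show that the sign condition is necessary.

\subsection{Reflected Brownian motion on the orthant}

Consider a model $(O,R)$ with $N\ge0$, which is condition \eqref{eq:HR}. We begin with two properties of the Skorokhod map.

\begin{lemma}\label{lem:skorokhod}
{\rm(i)} For all $i$ and $t$, the map $y\mapsto\mathsf K^i_t(y)$ is convex.

{\rm(ii)} Let $y$ be continuous, $y_0,y_0+v\in O$ and $X=\mathsf X(y)$. The equation
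\[
X^+=\mathsf X(y+v+\Theta),\qquad \Theta_t=\int_0^t\theta_s\dd s,\qquad\theta_s=-\frac{X^+_s-X_s}{1-s},
\]
has a unique solution on $[0,1)$, which is nonanticipative in $y$. It satisfies $|\theta|\le C|v|$ and extends to $[0,1]$ with $X_1^+=X_1$.
\end{lemma}

\begin{proof}
Since $N\ge0$, the right side of \eqref{eq:fixed} is jointly convex in $(K,y)$ and nondecreasing in $K$. All Picard iterates started at zero are therefore convex in $y$, and (i) follows.

In (ii), Picard iteration gives a unique solution on each $[0,1-\varepsilon]$. Let $D=X^+-X$, and let $L=K^+-K$ be the difference of the regulators. For $i>k$ we have $D^i_s=(1-s)v^i$. For $i\le k$, the path $D^i$ is continuous and of finite variation, with
\[
\dd D^i=-\frac{D^i}{1-s}\dd s+\dd L^i-\sum_jN_{ij}\dd L^j .
\]
On $\{D^i>0\}$ we have $\dd K^{+,i}=0$, and on $\{D^i<0\}$ we have $\dd K^i=0$. So $\operatorname{sgn}(D^i)\dd L^i=-|\dd L^i|$ on $\{D^i\ne0\}$. The measure $\dd D^i$ vanishes on the level set $\{D^i=0\}$, so there $|\dd L^i|\le\sum_jN_{ij}|\dd L^j|$. In both cases,
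\[
\dd|D^i|\le-\frac{|D^i|}{1-s}\dd s-|\dd L^i|+\sum_jN_{ij}|\dd L^j| .
\]
The vector $m=(I-N^\top)^{-1}\one$ is positive and satisfies $N^\top m\le m$. Summing with these weights shows that $\sum_{i\le k}m_i|D^i_s|/(1-s)$ is nonincreasing. Hence $|D_s|\le C|v|(1-s)$.
\end{proof}

Let $Z_t=b_0t+\Sigma_0^{1/2}W_t$, with constant $b_0$ and $\Sigma_0\ge\kappa I$. Define the semigroup $S_hf(x)=\E f(\mathsf X_h(x+Z))$. The next estimate is the core of the paper.

\begin{proposition}\label{prop:model}
Let $N\ge0$, $0<h\le T\vee1$ and $x\in O^\circ$, and let $f$ be continuous with polynomial growth. Then
\begin{equation}\label{eq:model}
\sqrt h\,|\nabla S_hf(x)|+h\,|\nabla^2S_hf(x)|\le C\sup_{y\in O}|f(y)|e^{-|y-x|/\sqrt h},
\end{equation}
where $C$ depends only on $n,N,T,\kappa$ and bounds for $b_0,\Sigma_0$. The function $S_hf$ is a smooth solution of $\partial_hu=b_0\cdot\nabla u+\frac12\Tr(\Sigma_0\nabla^2u)$ in $O^\circ$, and its gradient extends continuously to $\{h>0\}\times O$. If $f$ is Lipschitz, then $d_i\cdot\nabla S_hf=0$ on $\{x^i=0\}$ for $i\le k$.
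\end{proposition}

\begin{proof}
The function $S_hf(x)$ is continuous in $(h,x)$. By the strong Markov property it has the mean value property for the free process in interior cylinders, so it is a smooth solution there. By Brownian scaling it suffices to prove \eqref{eq:model} for $h=2$, with the smaller norm $\|f\|_x=\sup_y|f(y)|e^{-|y-x|}$ on the right.

\emph{Step 1: the coupling.} Let $|v|\le1$ and $x+v\in O$. Apply Lemma \ref{lem:skorokhod}(ii) to $y=x+Z$, and write $(X,K)$ and $(X^+,K^+)$ for the two solutions. With $\vartheta=\Sigma_0^{-1/2}\theta$, set
\[
\mathcal E^\pm=\exp\Big(\mp\int_0^1\vartheta\cdot\dd W-\frac12\int_0^1|\vartheta|^2\dd s\Big).
\]
By Girsanov's theorem, $Z\pm\Theta$ has the law of $Z$ under $\mathcal E^\pm\dd\PP$. Since $|\vartheta|\le C|v|$,
\begin{equation}\label{eq:girsanov}
\|\mathcal E^\pm-1\|_{L^2}\le C|v|,\qquad\|\mathcal E^++\mathcal E^--2\|_{L^2}\le C|v|^2 .
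\end{equation}
As $X_1^+=X_1$, we have $S_1f(x+v)-S_1f(x)=\E[(\mathcal E^+-1)f(X_1)]$. Because $|X_1-x|\le C\sup_{s\le1}|Z_s|$, this is bounded by $C|v|\,\|f\|_x$. Now $\|f\|_y\le e^{|y-x|}\|f\|_x$, so $f_1:=S_1f$ satisfies
\begin{equation}\label{eq:f1}
|f_1(y)|+|\nabla f_1(y)|\le Ce^{|y-x|}\|f\|_x,\qquad y\in O^\circ .
\end{equation}
Applying this once more to $f_1$ gives the gradient bound for $S_2f$.

\emph{Step 2: a convex solution.} Choose $\lambda>0$ such that $|Rl|\le\lambda\one\cdot l$ for all $l\in\R^k_+$. For $\epsilon\in\{-1,1\}^n$, define
\[
\psi(t,x)=\E\exp\big(\epsilon\cdot Z_t+\lambda\one\cdot\mathsf K_t(x+Z)\big).
\]
By Lemma \ref{lem:skorokhod}(i), $\psi$ is convex in $x$. The path $(Z_{ts})_{s\le1}$ has the law of $(tb_0s+\sqrt t\,\Sigma_0^{1/2}W_s)_{s\le1}$, and $\mathsf K$ commutes with changes of time. Since $\mathsf K$ is Lipschitz and vanishes on constant paths, $\psi$ is bounded and Lipschitz in $(t,x)$ on $[\frac12,2]\times O$.

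The regulator does not move while the state is in $O^\circ$. By the strong Markov property, $e^{\epsilon\cdot x}\psi(t,x)$ therefore has the same mean value property as $S_tf$, and solves the same equation in $O^\circ$. Consequently
\[
\Tr(\Sigma_0\nabla^2\psi)\le C(|\partial_t\psi|+|\nabla\psi|+\psi)\le C\qquad\text{at }t=1 .
\]
Convexity and $\Sigma_0\ge\kappa I$ now give $0\le\nabla^2\psi(1,\cdot)\le CI$ on $O^\circ$. Thus, whenever $x\pm v\in O$,
\begin{equation}\label{eq:psi}
\psi(1,x+v)+\psi(1,x-v)-2\psi(1,x)\le C|v|^2 .
\end{equation}

\emph{Step 3: the third path.} Suppose also that $x-v\in O$. Let $(X^-,K^-)$ solve the Skorokhod problem for $x-v+Z-\Theta$, with the process $\Theta$ of Step 1. The free path of $X$ is the midpoint of the free paths of $X^\pm$. By convexity and $X_1^+=X_1$,
\begin{equation}\label{eq:miss}
\Delta:=K_1^++K_1^--2K_1\in\R^k_+,\qquad X_1^--X_1=R\Delta .
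\end{equation}
Moreover $|K_1^\pm-K_1|+|X_1^--X_1|\le C|v|$. For any random variables $F,F^\pm$, we have the identity
\begin{equation}\label{eq:identity}
\mathcal E^+F^++\mathcal E^-F^--2F=(F^++F^--2F)+\sum_\pm(\mathcal E^\pm-1)(F^\pm-F)+(\mathcal E^++\mathcal E^--2)F .
\end{equation}

First take $F=\exp(\epsilon\cdot Z_1+\lambda\one\cdot K_1)$ and $F^\pm=\exp(\epsilon\cdot(Z_1\pm\Theta_1)+\lambda\one\cdot K_1^\pm)$. The mean of the left side of \eqref{eq:identity} is the second difference in \eqref{eq:psi}. Since $|F^\pm-F|\le C|v|F$, the last two terms have mean $O(|v|^2)$ by \eqref{eq:girsanov}. The inequality $e^z\ge1+z$ gives $F^++F^--2F\ge\lambda F\,\one\cdot\Delta$. Hence $\E[F\,\one\cdot\Delta]\le C|v|^2$. The sum of $F$ over all $\epsilon$ is at least $e^{|X_1-x|}$. Using \eqref{eq:miss}, and in particular $\Delta\ge0$, we obtain
\begin{equation}\label{eq:key}
\E\big[e^{|X_1-x|}\,|X_1^--X_1|\big]\le C|v|^2 .
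\end{equation}

Next take $F=f_1(X_1)$ and $F^\pm=f_1(X_1^\pm)$. Then $F^+=F$, and \eqref{eq:f1} gives $|F^--F|\le C\|f\|_xe^{|X_1-x|}|X_1^--X_1|$. By \eqref{eq:identity}, \eqref{eq:girsanov} and \eqref{eq:key},
\[
|S_2f(x+v)+S_2f(x-v)-2S_2f(x)|\le C|v|^2\|f\|_x .
\]
This proves \eqref{eq:model}. The gradient is then locally Lipschitz in $x$ up to the boundary. It is jointly continuous because $S_hf$ is.

\emph{Step 4: the boundary condition.} Let $x$ lie on the $i$-th face only. Then $K^i_s>0$ for all $s>0$, almost surely. With probability tending to one as $\varepsilon\downarrow0$, the process $K^i$ reaches $\varepsilon$ before time $h$ and before $X$ comes within $\varepsilon|d_i|$ of another face. On that event the solution from $x+\varepsilon d_i$ is $X+(\varepsilon-K^i)^+d_i$, which equals $X$ at time $h$. Off that event the two solutions differ by at most $C\varepsilon$. For Lipschitz $f$, this gives $S_hf(x+\varepsilon d_i)-S_hf(x)=o(\varepsilon)$. Continuity of the gradient extends the conclusion to the whole face.
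\end{proof}

We will use two consequences of \eqref{eq:model}. Subtracting the constant $f(x)$ gives
\begin{equation}\label{eq:modellip}
|\nabla S_hf|+\sqrt h\,|\nabla^2S_hf|\le C[f].
\end{equation}
For $p\in\{1,2\}$ and $\varepsilon\ge\sqrt h$,
\begin{equation}\label{eq:modelpoly}
|f(y)|\le(\varepsilon+|y-x_0|)^p\ \text{ on }O\quad\Longrightarrow\quad h\,|\nabla^2S_hf(x)|\le C(\varepsilon+|x-x_0|)^p\ \text{ on }O^\circ ,
\end{equation}
and the same holds for nonnegative combinations of these two weights.

\begin{remark}
The proposition also applies to stationary problems. Let $f$ be Lipschitz and $\beta\ge0$. Suppose $u$ is continuous, $|u|\le C(1+|x|)^p$ with $p\ge0$, and $u=e^{-\beta}S_1u+\int_0^1e^{-\beta t}S_tf\,\dd t$. Then \eqref{eq:model} and \eqref{eq:modellip} give $|\nabla u|+|\nabla^2u|\le C'(1+|x|)^p$. This covers resolvents, and polynomially growing solutions of the Poisson equation used in Stein's method, for every nondegenerate Harrison--Reiman Brownian motion.
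\end{remark}

\subsection{Regularity of the value function}

We now state the main result. Put
\[
\Psi(t)=1+[g]\,(T-t)^{-1/2}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:geom} and \ref{ass:coef} and condition \eqref{eq:HR} hold, and let $V$ be as in {\rm(P)} or {\rm(O)}. Then $V\in C^{1,2}([0,T)\times Q^\circ)\cap C([0,T]\times Q)$, the gradient $\nabla V$ is bounded and continuous on $[0,T)\times Q$, and
\begin{equation}\label{eq:hessian}
\sup_{x\in Q^\circ}|\nabla^2V(t,x)|\le C\Psi(t),\qquad t<T.
\end{equation}
Moreover,
\begin{equation}\label{eq:bellman}
\begin{cases}
\partial_tV+\frac12\Tr(\Sigma\nabla^2V)+H(t,x,\nabla V)=0&\text{on }[0,T)\times Q^\circ,\\
d_i\cdot\nabla V=0&\text{on }[0,T)\times\Gamma_i,\quad i=1,\dots,J,\\
V(T,\cdot)=g&\text{on }Q.
\end{cases}
\end{equation}
The constant $C$ depends only on $Q$, the directions, $A$, $T$ and the constants in Assumption \ref{ass:coef}.
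\end{theorem}

\begin{proof}
It suffices to treat (O). Fix $t_0<T$ and $x_0\in Q$, and put $\tau=T-t_0$ and $\Psi_0=\Psi(t_0)$. We work in the chart at $x_0$, and extend $V(t,\cdot)$ to $O$ by composing with the nearest-point projection onto $Q$. Subtracting $r(t,x_0,a_0)$ from $r$, for a fixed $a_0\in A$, changes $V$ by a function of time only. We may therefore assume $|r(t,x,a)|\le C(1+|x-x_0|)$.

Let $S_h$ be the semigroup with $b_0=0$ and $\Sigma_0=\Sigma(t_0,x_0)$. For $t_0\le t<t+h\le T$, define
\[
u_h(t)=S_hV(t+h),\qquad e_h(t)=V(t)-u_h(t),\qquad\omega(t,x)=|x-x_0|+\sqrt{t-t_0}.
\]
The semigroup property gives
\begin{equation}\label{eq:dyadic}
u_h(t)-u_{2h}(t)=S_he_h(t+h).
\end{equation}
By \eqref{eq:lip}, we have $[V(t)]\le C\Psi_0\sqrt\tau\le C$ for $t\ge t_0$. So \eqref{eq:modellip} yields
\begin{equation}\label{eq:crude}
|\nabla u_h|\le C,\qquad|\nabla^2u_h|\le C\Psi_0\sqrt{\tau/h}\le Ch^{-1/2}.
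\end{equation}
We improve this bound twice.

\emph{Step 1: a formula for $e_h$.} Let $|x-x_0|\le\rho_0/2$. By \eqref{eq:moment}, the state leaves the chart during $[t,t+h]$ with probability at most $Ch^4$. In the DPP on this interval we may thus replace it by the process reflected in $O$, again written $X$, at a cost $O(h^2)$. Apply Lemma \ref{lem:ito} on $O$ to
\[
w(s)=S_{t+h-s}V(t+h)=u_{t+h-s}(s).
\]
The regulator terms vanish by Proposition \ref{prop:model}, and \eqref{eq:crude} allows integration up to $s=t+h$. We get
\begin{equation}\label{eq:error}
e_h(t,x)=\sup_a\E\int_t^{t+h}\Big[r+b\cdot\nabla w+\tfrac12\Tr\big((\Sigma-\Sigma_0)\nabla^2w\big)\Big](s,X_s,a_s)\,\dd s+O(h^2).
\end{equation}
On this interval $|\Sigma(s,y)-\Sigma_0|\le C\omega(t+h,y)$. Since $\omega(t+h,x)\ge\sqrt h$, the estimate \eqref{eq:moment} gives $\E\,\omega(t+h,X_s)^p\le C\omega(t+h,x)^p$ for $p=1,2$.

\emph{Step 2: a logarithmic bound.} Inserting \eqref{eq:crude} into \eqref{eq:error} gives
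\begin{equation}\label{eq:first}
|e_h(t,x)|\le C\sqrt h\,\omega(t+h,x).
\end{equation}
This also holds when $|x-x_0|>\rho_0/2$, because the DPP, \eqref{eq:moment} and \eqref{eq:lip} give $|e_h(t,x)|\le C\sqrt h\,(1+|x-x_0|)$ on all of $O$. By \eqref{eq:dyadic} and \eqref{eq:modelpoly},
\[
|\nabla^2(u_h-u_{2h})(t,x)|\le C\big(1+\omega(t,x)/\sqrt h\big).
\]
Suppose $t+h\le t_0+\tau/2$, and choose $m\ge0$ with $2^mh\in(\tau/4,\tau/2]$. Sum the last inequality over the scales $h,2h,\dots,2^{m-1}h$, and use \eqref{eq:crude} at scale $2^mh$. This yields
\begin{equation}\label{eq:log}
|\nabla^2u_h(t,x)|\le C\big(\Psi_0+\log(\tau/h)+\omega(t,x)/\sqrt h\big),\qquad x\in O^\circ .
\end{equation}

\emph{Step 3: removal of the logarithm.} Let $h\le\tau/4$ and $t=t_0+h$, and write $\omega(y)=\omega(t_0+2h,y)$. For $s\in[t,t+h)$ and $h'=t+h-s$, the bound \eqref{eq:log} gives
\[
|\nabla^2w(s,y)|\le M(s,y):=C\big(\Psi_0+\log(\tau/h')+\omega(y)/\sqrt{h'}\big).
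\]
Integration along a segment gives $|\nabla w(s,y)-\nabla w(s,x_0)|\le\omega(y)M(s,y)$. The integrand of \eqref{eq:error} therefore differs by at most $C\omega(X_s)M(s,X_s)$ from
\[
r(s,x_0,a_s)+b(s,x_0,a_s)\cdot\nabla w(s,x_0).
\]
Let $\gamma_h$ be the supremum over controls of the expected integral of this expression over $[t,t+h]$. It does not depend on $x$, and $|\gamma_h|\le Ch$. We conclude that
\[
|e_h(t_0+h,x)-\gamma_h|\le Ch\big(\Psi_0+\log(\tau/h)\big)\omega(x)+C\sqrt h\,\omega(x)^2 .
\]
For $|x-x_0|>\rho_0/2$, the same inequality follows from \eqref{eq:first}. Since $S_h$ preserves constants, \eqref{eq:dyadic} and \eqref{eq:modelpoly} imply
\[
|\nabla^2(u_h-u_{2h})(t_0,x)|\le C\sqrt h\,\big(\Psi_0+\log(\tau/h)\big)\qquad\text{if }|x-x_0|\le\sqrt h .
\]
The right side is summable over dyadic scales. Summing as in Step 2, we find
\begin{equation}\label{eq:final}
|\nabla^2u_h(t_0,x)|\le C\Psi_0\qquad\text{if }h\le\tau/2\text{ and }|x-x_0|\le\sqrt h .
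\end{equation}

\emph{Step 4: conclusion.} Let $x_0\pm v\in Q$ with $|v|\le\min\{\rho_0,\sqrt{\tau/2}\}$, and take $h=|v|^2$. By \eqref{eq:first}, $|V(t_0)-u_h(t_0)|\le C|v|^2$ on $B(x_0,|v|)$. Together with \eqref{eq:final}, this gives
\[
|V(t_0,x_0+v)+V(t_0,x_0-v)-2V(t_0,x_0)|\le C\Psi_0|v|^2 .
\]
The constant is independent of $x_0$. Hence both functions $C\Psi_0|x|^2\pm V(t_0,x)$ are convex on $Q$, and $\nabla V(t_0,\cdot)$ exists and is $C\Psi_0$-Lipschitz up to the boundary. Since $V$ is continuous, $\nabla V$ is jointly continuous.

If $I(x_0)=\{i\}$, use the same two estimates with $v=\varepsilon d_i$. As $d_i\cdot\nabla u_h(t_0,x_0)=0$, they give $V(t_0,x_0+\varepsilon d_i)-V(t_0,x_0)=O(\varepsilon^2)$. Such points are dense in $\Gamma_i$, so the boundary condition follows.

Finally, the DPP shows that $V$ is a viscosity solution of the equation in $Q^\circ$. It is then a viscosity solution of the linear equation with source $H(t,x,\nabla V(t,x))$, which is continuous and locally Lipschitz in $x$. In a small interior cylinder, this linear equation has a classical solution with boundary values $V$ (\cite{fri64}, Chapters 1 and 3). By comparison, that solution equals $V$.
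\end{proof}

For normal reflection on a hypercube, Theorem \ref{thm:main} shows that Assumption 3.4 of \cite{bhl26} follows from their Assumptions 3.1--3.3, as soon as $\sigma$ is $\frac12$-H\"older in time. No compatibility between $g$ and the boundary condition is needed.

\subsection{Sharpness}

The sign condition cannot be dropped. The proof uses a homogeneous solution of the type introduced by \cite{vw85}.

\begin{theorem}\label{thm:converse}
Suppose that Assumption \ref{ass:geom} holds and \eqref{eq:HR} fails. Then there is an uncontrolled problem with $b=0$, constant nondegenerate $\sigma$ and bounded Lipschitz $r,g$, such that $\sup_{x\in Q^\circ}|\nabla^2V(t,x)|=\infty$ for every $t$.
\end{theorem}

\begin{proof}
Say $p=\nn_1\cdot d_2>0$ and $\Gamma_1\cap\Gamma_2\ne\emptyset$. Choose $x_0$ with $I(x_0)=\{1,2\}$. Near $x_0$, use coordinates $(y,z)\in\R^2_+\times\R^{n-2}$ centered at $x_0$, in which $d_1=(1,q,0)$ and $d_2=(p,1,0)$. Assumption \ref{ass:geom} gives $q<1/p$. For small $\varepsilon>0$, therefore,
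\[
\gamma:=1+\tfrac2\pi\big(\arctan(\varepsilon/p)-\arctan(q\varepsilon)\big)\in(1,2).
\]
Let $\zeta=y_1+\mathrm i\varepsilon y_2$ and $u(y)=\operatorname{Re}\big(\mathrm i(p-\mathrm i\varepsilon)\zeta^\gamma\big)$. Then $\partial_1^2u+\varepsilon^{-2}\partial_2^2u=0$, and
\[
d_2\cdot\nabla u=\gamma\operatorname{Re}\big(\mathrm i(p^2+\varepsilon^2)\zeta^{\gamma-1}\big),\qquad
d_1\cdot\nabla u=\gamma\operatorname{Re}\big(\mathrm i(p-\mathrm i\varepsilon)(1+\mathrm iq\varepsilon)\zeta^{\gamma-1}\big).
\]
The first expression vanishes on $\{y_2=0\}$. The second vanishes on $\{y_1=0\}$ by the choice of $\gamma$.

Choose a smooth function $k$ on $[0,\pi/2]$ with $k'(0)=-p$ and $k'(\pi/2)=q$. Then $m(y)=|y|e^{k(\arg y)}$ also satisfies both boundary conditions. Let $\chi$ be a smooth cutoff with small support that equals one near zero. Put
\[
g=\chi(m(y))\chi(|z|)u(y),\qquad\Sigma=\operatorname{diag}(1,\varepsilon^{-2},1,\dots,1),\qquad r=-\tfrac12\Tr(\Sigma\nabla^2g).
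\]
The function $g$ is $C^1$ and satisfies the boundary conditions on every face. Near $\{y=0\}$ we have $r=-\frac12u(y)\Delta_z\chi(|z|)$, so $r$ is Lipschitz. Apply It\^o's formula to $g(\cdot+\eta(1,1,0))$ and let $\eta\downarrow0$. This shows that $V(t,\cdot)=g$ for all $t$. Its Hessian is of exact order $|y|^{\gamma-2}$ near $x_0$.
\end{proof}

\begin{remark}
On a bounded hypercube, each face in coordinate $i$ meets both faces in coordinate $j\neq i$. So \eqref{eq:HR} holds only for normal reflection. In particular, the Hessian bound can fail for a reservoir cascade in which overflow is passed downstream.
\end{remark}

\begin{remark}\label{rem:notC2}
Boundedness cannot be upgraded to continuity in Theorem \ref{thm:main}. Take $Q=\R^3_+$ and $d_i=e_i-\frac12e_{i+1}$, with indices modulo $3$. Let $\Sigma=I$, $b=0$, $r=0$ and $g=x^1+x^2+x^3$. Suppose that $\nabla^2V(t,x)\to M$ as $x\to0$ for one $t<T$, and hence by scaling that a limit exists for every $t<T$. The boundary conditions give $d_i\cdot Me_j=0$ for $j\ne i$, so $D=R^\top M$ is diagonal. The matrix $DR=R^\top MR$ is symmetric, which forces $D=0$ and $M=0$. Integrating \eqref{eq:bellman} in time and letting $x\to0$, we find that $V(t,0)$ is constant. But scaling gives $V(t,0)=c\sqrt{T-t}$ with $c>0$.
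\end{remark}

\section{Policy Gradient and Martingales on Polyhedra}\label{sec:dpg}

In this section, we derive the policy gradient formula. Given Theorem \ref{thm:main}, the argument is that of \cite{cgz25} and \cite{bhl26}. From now on, Assumptions \ref{ass:geom} and \ref{ass:coef} and condition \eqref{eq:HR} are in force.

Write $c=(r,b,\frac12\Sigma)$ and $U=(1,\nabla V^\phi,\nabla^2V^\phi)$. By \eqref{eq:bellman}, the advantage rate of the policy $\mu_\phi$ is
\begin{equation}\label{eq:q}
q_\phi(t,x,a):=\partial_tV^\phi(t,x)+c(t,x,a)\cdot U(t,x)=\big(c(t,x,a)-c(t,x,\mu_\phi(t,x))\big)\cdot U(t,x)
\end{equation}
for $x\in Q^\circ$. Thus $|q_\phi|\le C\Psi$, which is integrable. Lemma \ref{lem:ito} and the boundary condition show that $V^\phi(s,X_s)+\int_t^s(r-q_\phi)(u,X_u,a_u)\dd u$ is a martingale on $[t,T]$ under every control $a$. In particular,
\begin{equation}\label{eq:performance}
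J(t,x;a)-V^\phi(t,x)=\E\int_t^Tq_\phi(s,X_s,a_s)\,\dd s .
\end{equation}

\begin{proposition}\label{prop:dpg}
Suppose that $\nabla_ac$ is continuous, and that $\nabla_\phi\mu_\phi(t,x)$ is continuous and is bounded for $\phi$ in compact sets. Then $V^\phi(t,x)$ is differentiable in $\phi$, and
\[
\nabla_\phi V^\phi(t,x)=\E\int_t^T\nabla_\phi\mu_\phi(s,X_s^\phi)^\top\nabla_aq_\phi\big(s,X^\phi_s,\mu_\phi(s,X_s^\phi)\big)\dd s,
\]
where $X^\phi$ is the state under $\mu_\phi$ started from $(t,x)$.
\end{proposition}

\begin{proof}
Use \eqref{eq:performance} with the feedback $\mu_{\phi'}$, and put $\phi_\theta=\phi+\theta(\phi'-\phi)$. Since $q_\phi$ vanishes at $a=\mu_\phi$,
\[
V^{\phi'}(t,x)-V^\phi(t,x)=(\phi'-\phi)\cdot\E\int_t^T\!\!\int_0^1\nabla_\phi\mu_{\phi_\theta}(s,X_s^{\phi'})^\top\nabla_aq_\phi\big(s,X_s^{\phi'},\mu_{\phi_\theta}(s,X_s^{\phi'})\big)\dd\theta\,\dd s .
\]
The integrand is bounded by $C\Psi(s)$. By Lemma \ref{lem:basic}, $X^{\phi'}\to X^\phi$ in probability as $\phi'\to\phi$. The function $\nabla_aq_\phi$ is continuous in the interior, and $X^\phi_s\in Q^\circ$ for almost every $s$. Dominated convergence completes the proof.
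\end{proof}

\section{Accuracy of the Diffusion Model}\label{sec:accuracy}

In this section, we compare the ideal dynamics with two systems that are actually run: a policy sampled on a time grid, and a discrete queueing network. We follow the weak error method of \cite{tt90}, which ordinarily requires bounded third derivatives. Remark \ref{rem:notC2} rules those out. However, the Hessian bound limits their growth to the inverse distance from the edges, and this is integrable along the state process.

\subsection{Third derivatives near the edges}

\begin{assumption}[Smoother Data]\label{ass:smooth}
The functions $\Sigma(t,x)$ and $\nabla_x\Sigma(t,x)$ are Lipschitz. The gradients $\nabla_xH$ and $\nabla_pH$ exist and are Lipschitz in $(t,x,p)$ on each set $\{|p|\le M\}$.
\end{assumption}

In case (P), this holds when $c$ and $\mu_\phi$ have bounded first and second derivatives. In case (O), the condition on $H$ holds when $b=b(a)$ is affine and $r=r_0(x)+r_1(a)$, with $\nabla r_0$ Lipschitz and $r_1$ strongly concave. Define
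\[
\varrho(x)=1\wedge\min_{i\ne j}\sqrt{\ell_i(x)^2+\ell_j(x)^2},\qquad\varrho(t,x)=\varrho(x)\wedge\sqrt{T-t},\qquad\Lambda_h=1+[g]\log(2+1/h).
\]

\begin{lemma}\label{lem:third}
Under Assumption \ref{ass:smooth}, $\nabla^2V(t,\cdot)$ extends continuously to $Q\cap\{\varrho>0\}$. Set it equal to zero on $\{\varrho=0\}$. Then, for $t<T$, $x,y\in Q$ and $\varepsilon>0$,
\begin{equation}\label{eq:third}
|\nabla V(t,y)-\nabla V(t,x)|+|\nabla^2V(t,y)-\nabla^2V(t,x)|\le C\Psi(t)\,\frac{|y-x|+\varepsilon}{\varrho(t,x)+\varepsilon}.
\end{equation}
\end{lemma}

\begin{proof}
We use the following form of Schauder theory (\cite{lsu68}, Chapter IV). Let $v$ have bounded derivatives $\partial_tv,\nabla^2v$ and solve a linear uniformly parabolic equation in a cylinder intersected with a half-space. Suppose that a constant oblique derivative of $v$ vanishes on the flat boundary. If the coefficients and the source $f$ belong to the parabolic H\"older space $C^{j+\alpha}$, with $j\in\{0,1\}$ and $\alpha\in(0,1)$, then $\|v\|_{C^{j+2+\alpha}}\le C(\|v\|_\infty+\|f\|_{C^{j+\alpha}})$ in a smaller cylinder.

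Let $\rho=\varrho(t,x)>0$. The ball $B(x,\rho/2)$ meets at most one face. Let $\bar x$ be a point of that face in the ball, or let $\bar x=x$ if there is none. With $\bar p=\nabla V(t,\bar x)$, set
\[
v(s,y)=V(s,y)-V(t,\bar x)-\bar p\cdot(y-\bar x)+\int_t^sH(u,\bar x,\bar p)\,\dd u
\]
on $[t,t+\rho^2/2]\times(B(x,\rho/2)\cap Q)$. This function satisfies the homogeneous boundary condition, and
\[
\partial_sv+\tfrac12\Tr(\Sigma\nabla^2v)+G(s,y,\nabla v)=0,\qquad G(s,y,p)=H(s,y,\bar p+p)-H(s,\bar x,\bar p).
\]
On the relevant set, $G$ and its gradient in $(y,p)$ are bounded and Lipschitz. Theorem \ref{thm:main} gives $|\partial_sv|+|\nabla^2v|\le C\Psi(t)$ and $|v|\le C\Psi(t)\rho^2$.

Rescale the cylinder to unit size and divide $v$ by $\Psi(t)\rho^2$. Note that $\Psi(t)\ge1$ and $\Psi(t)\rho\le C$. The rescaled gradient is Lipschitz in the parabolic metric, so the source is bounded in $C^\alpha$. The Schauder estimate with $j=0$ then bounds the source in $C^{1+\alpha}$. The estimate with $j=1$ gives $|\nabla^3V(t,\cdot)|\le C\Psi(t)/\rho$ on $B(x,\rho/4)\cap Q$. Together with \eqref{eq:hessian}, this bounds the left side of \eqref{eq:third} by $C\Psi(t)\min\{1,|y-x|/\rho\}$, which implies the claim. If $\rho=0$, the claim follows directly from Theorem \ref{thm:main}.
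\end{proof}

\begin{lemma}\label{lem:occupation}
For every control and $0<h<T$, the state started at time zero satisfies
\[
\E\int_0^{T-h}\Psi(t)\Big(\frac{\dd t}{\varrho(t,X_t)}+\dd|K|_t\Big)\le C\Lambda_h .
\]
\end{lemma}

\begin{proof}
If $\Gamma_i\cap\Gamma_j=\emptyset$, then $\ell_i^2+\ell_j^2$ is bounded away from zero on $Q$. Otherwise, for $i\neq j$, the normals $\nn_i,\nn_j$ are independent. The convex function $\varphi=(\ell_i^2+\ell_j^2+\varepsilon^2)^{1/2}$ then satisfies $|\nabla\varphi|\le C$ and $\Tr(\Sigma\nabla^2\varphi)\ge C^{-1}/\varphi$. It\^o's formula and \eqref{eq:moment} give $\E\int_s^{s+l}\varphi(X_t)^{-1}\dd t\le C\sqrt l$. Letting $\varepsilon\downarrow0$ and summing over pairs, we get
\[
\E\int_s^{s+l}\Big(\frac{\dd t}{\varrho(X_t)}+\dd|K|_t\Big)\le C\sqrt l .
\]
The window $[T-2l,T-l]\cap[0,T]$ thus contributes at most $C(\sqrt l+[g])$. Sum over $l=h,2h,4h,\dots$.
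\end{proof}

\subsection{Discretely sampled exploratory policies}

Consider a grid $0=t_0<t_1<\dots<t_m=T$ of mesh $h$. Let $\zeta_k$ be i.i.d.\ centered random vectors, independent of $W$, with $\E|\zeta_k|^2=\varsigma^2$. As in \cite{bhl26}, the executed control is
\[
a_t=\Pi_A\big(\mu_\phi(t_k,X_{t_k})+\zeta_k\big),\qquad t\in[t_k,t_{k+1}),
\]
where $\Pi_A$ is the projection onto $A$. The projection causes the bias
\[
\mathfrak b=\sup_{t,x}\big|\E\,\Pi_A(\mu_\phi(t,x)+\zeta_0)-\mu_\phi(t,x)\big|.
\]
We always have $\mathfrak b\le\varsigma$. If $\mu_\phi$ stays at distance at least $\varepsilon$ from $\partial A$, then $\mathfrak b\le\E[|\zeta_0|\one_{\{|\zeta_0|>\varepsilon\}}]\le\varsigma^2/\varepsilon$.

\begin{theorem}\label{thm:sampling}
Suppose that $b,\Sigma,r$ and $\mu_\phi$ are $C^2$ with bounded first and second derivatives. Then, uniformly in $x\in Q$,
\[
|J(0,x;a)-V^\phi(0,x)|\le C\big((h+\varsigma^2)\Lambda_h+\mathfrak b\big).
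\]
\end{theorem}

\begin{proof}
Put $\Delta_t=c(t,X_t,a_t)-c(t,X_t,\mu_\phi(t,X_t))$. By \eqref{eq:q} and \eqref{eq:performance}, the error equals $\E\int_0^T\Delta_t\cdot U(t,X_t)\dd t$. For $t\in[t_k,t_{k+1})$,
\begin{equation}\label{eq:Delta}
|\Delta_t|\le C\big(|X_t-X_{t_k}|+h+|\zeta_k|\big).
\end{equation}
The times $t\ge T-2h$ thus contribute at most $C(\sqrt h+\varsigma)\sqrt h\le C(h+\varsigma^2)$. For earlier times, write
\[
\Delta_t\cdot U(t,X_t)=\Delta_t\cdot U(t,X_{t_k})+\Delta_t\cdot\big(U(t,X_t)-U(t,X_{t_k})\big).
\]
Let $\E_k$ denote conditional expectation at time $t_k$, before $\zeta_k$ is drawn.

Taylor's formula in the action gives $|\E_k\Delta_{t_k}|\le C(\mathfrak b+\varsigma^2)$. It\^o's formula gives $|\E_k(\Delta_t-\Delta_{t_k})|\le C(h+\E_k[|K|_t-|K|_{t_k}])$. The vector $U(t,X_{t_k})$ is known at time $t_k$ and is bounded by $C\Psi(t)$. Also $\Psi(s+h)\le\sqrt2\,\Psi(s)$ for $s\le T-2h$. By Fubini's theorem and Lemma \ref{lem:occupation}, the first term contributes at most
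\[
C(h+\mathfrak b+\varsigma^2)+Ch\,\E\int_0^{T-2h}\Psi(s)\,\dd|K|_s\le C(\mathfrak b+\varsigma^2+h\Lambda_h).
\]

For the second term, use \eqref{eq:Delta}, \eqref{eq:moment} and Lemma \ref{lem:third} with $\varepsilon=\sqrt h$. The conditional mean of its absolute value is at most
\[
\frac{C\Psi(t)(h+\varsigma^2)}{\varrho(t,X_{t_k})+\sqrt h}\le C\Psi(t)(h+\varsigma^2)\,\E_k\frac1{\varrho(t,X_t)} .
\]
Here we used Jensen's inequality and $\E_k\varrho(t,X_t)\le\varrho(t,X_{t_k})+C\sqrt h$. Lemma \ref{lem:occupation} completes the proof.
\end{proof}

\subsection{Controlled Jackson networks}

Consider $n$ single-server stations with a substochastic routing matrix $P=(p_{ij})$, which has zero diagonal and spectral radius less than one. Put $Q=\R_+^n$ and $R=I-P^\top$, with columns $d_i$. Let $e_0=0$ and $p_{i0}=1-\sum_{j\ge1}p_{ij}$. Fix nominal rates $\lambda_i\ge0$ and $\nu_i>0$ that satisfy the critical loading condition $\lambda=R\nu$, and let $A\subset\R^n$.

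Queue lengths are multiplied by a small $\delta>0$. External customers arrive at station $i$ at rate $\delta^{-2}\lambda_i$, and under action $a$ the station serves at rate $\nu_i^\delta=\delta^{-2}\nu_i+\delta^{-1}a_i$. The scaled state $X^\delta$ lives on $\delta\mathbb Z^n_+$ and has generator
\[
\mathcal A^\delta_af(x)=\sum_{i=1}^n\frac{\lambda_i}{\delta^2}\big(f(x+\delta e_i)-f(x)\big)+\sum_{i=1}^n\nu_i^\delta\one_{\{x^i>0\}}\sum_{j=0}^np_{ij}\big(f(x+\delta e_j-\delta e_i)-f(x)\big).
\]
The limiting diffusion has
\[
b(a)=-Ra,\qquad\Sigma=\sum_{i=1}^n\lambda_ie_ie_i^\top+\sum_{i=1}^n\sum_{j=0}^n\nu_ip_{ij}(e_j-e_i)(e_j-e_i)^\top .
\]
The matrix $\Sigma$ is positive definite because every station leads to the exit. Define $J^\delta$ as $J$, with $X^\delta$ in place of $X$. Let $V^\delta$ be the value of $\mu_\phi$ in case (P), and the supremum of $J^\delta$ over all nonanticipative controls in case (O).

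\begin{theorem}\label{thm:network}
Let Assumptions \ref{ass:coef} and \ref{ass:smooth} hold for the limiting problem. For all sufficiently small $\delta$,
\[
\sup_{x\in\delta\mathbb Z_+^n}|V^\delta(0,x)-V(0,x)|\le C\delta\Lambda_{\delta^2}.
\]
In case {\rm(O)}, let $\mu^*(t,x)$ be a measurable maximizer of $b(a)\cdot\nabla V(t,x)+r(t,x,a)$. Its value in the network is within $C\delta\Lambda_{\delta^2}$ of $V^\delta(0,x)$. If $g=0$, both bounds are $C\delta$.
\end{theorem}

\begin{proof}
\emph{Step 1: the residual.} Define
\[
\mathcal R(t,x,a)=\big(\partial_tV+H(t,x,\nabla V)\big)+\big(\mathcal A_a^\delta V-b(a)\cdot\nabla V\big).
\]
Integrate \eqref{eq:bellman} in time and pass to the limit in $x$. This shows that $V(\cdot,x)$ is absolutely continuous also for $x\in\partial Q$, and that the first bracket is bounded by $C\Psi(t)$ for almost every $t$.

The first-order part of the Taylor expansion of $\mathcal A_a^\delta V$ is
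\[
b(a)\cdot\nabla V+\delta\sum_i\nu_i^\delta\one_{\{x^i=0\}}\,d_i\cdot\nabla V=b(a)\cdot\nabla V,
\]
by the boundary condition, which holds on the edges as well. By \eqref{eq:hessian}, the second bracket is therefore bounded by $C\Psi(t)$ at every lattice point. At interior points, Lemma \ref{lem:third} with $\varepsilon=\delta$ shows that it equals $\frac12\Tr(\Sigma\nabla^2V)$ up to an error $C\Psi\delta/(\varrho+\delta)$. Hence
\begin{equation}\label{eq:residual}
|\mathcal R(t,x,a)|\le C\Psi(t)\Big(\one_{\partial Q}(x)+\frac{\delta}{\varrho(t,x)+\delta}\Big).
\end{equation}

\emph{Step 2: occupation estimates.} Under any control,
\[
X^\delta_t=x+\int_0^tb(a_s)\dd s+M_t+RK^\delta_t,\qquad K_t^{\delta,i}=\delta\int_0^t\nu_i^\delta\one_{\{X_s^{\delta,i}=0\}}\dd s,
\]
where $M$ is a martingale whose predictable quadratic variation grows at a bounded rate. Thus $(X^\delta,K^\delta)$ solves the Skorokhod problem. The Lipschitz property and Doob's inequality bound the mean increments of $X^\delta$ and $K^\delta$ over an interval of length $l$ by $C\sqrt l$. Since $\nu_i^\delta\ge\nu_i/(2\delta^2)$ for small $\delta$,
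\begin{equation}\label{eq:idle}
\E\int_s^{s+l}\one_{\partial Q}(X_t^\delta)\,\dd t\le C\delta\sqrt l .
\end{equation}

For $i\ne j$, let $\varphi=((x^i)^2+(x^j)^2+L^2\delta^2)^{1/2}$. We have $\Tr(\Sigma\nabla^2\varphi)\ge C^{-1}/\varphi$ and $\delta|\nabla^3\varphi|\le C/(L\varphi)$. For a large fixed $L$, Taylor's formula gives $\mathcal A^\delta_a\varphi\ge C^{-1}/\varphi-C$ at interior lattice points. At boundary points, convexity gives $\mathcal A_a^\delta\varphi\ge-C/\delta$, while $1/\varphi\le1/\delta$. So
\[
1/\varphi\le C_1\mathcal A_a^\delta\varphi+C_2\big(1+\delta^{-1}\one_{\partial Q}\big)
\]
on the whole lattice. Dynkin's formula and \eqref{eq:idle}, summed over pairs, yield
\begin{equation}\label{eq:edge}
\E\int_s^{s+l}\frac{\delta}{\varrho(X_t^\delta)+\delta}\,\dd t\le C\delta\sqrt l .
\end{equation}

\emph{Step 3: comparison.} By \eqref{eq:residual}, the times $t\ge T-\delta^2$ contribute at most $C\delta$ to $\E\int_0^T|\mathcal R(t,X_t^\delta,a_t)|\dd t$. For earlier times, sum \eqref{eq:idle} and \eqref{eq:edge} over dyadic windows as in Lemma \ref{lem:occupation}. The total is at most $C\delta\Lambda_{\delta^2}$, uniformly in the control. Dynkin's formula gives
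\[
J^\delta(0,x;a)-V(0,x)=\E\int_0^T\Big[\mathcal R+\big(b\cdot\nabla V+r-H(\cdot,\nabla V)\big)\Big](t,X_t^\delta,a_t)\,\dd t .
\]
In case (P), the inner bracket vanishes under $\mu_\phi$. In case (O), it is nonpositive for every control and vanishes under $\mu^*$. Both claims follow.
\end{proof}

\begin{remark}
The order $\delta$ of the value error is exact. Take one station with $\lambda=\nu=1$, $A=\{0\}$, $r=\cos x$ and $g=0$. The function $\cos(x+\delta/2)$ is an eigenfunction of $\mathcal A_0^\delta$, with eigenvalue $-1+O(\delta^2)$. Starting from zero, this gives $\E\cos X_t^\delta=e^{-t}+\frac\delta2\E\sin X_t^\delta+O(\delta^2)$. Hence
\[
\delta^{-1}\big(V^\delta(0,0)-V(0,0)\big)\longrightarrow\tfrac12\int_0^T\E\sin\big(\sqrt2\,|W_t|\big)\dd t>0 .
\]
\end{remark}

\end{document}
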